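# Network Outbreaks and Dorfman's Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of group testing often treat infections as independent given an unobserved prevalence for each community. We ask whether an outbreak on a network is a model of this kind. We study the final infected set of a Reed–Frost epidemic with one random seed on a stochastic block model, where individuals in different communities are linked with a common probability $q>0$ and every community has density at least $q$. If all densities equal $q$, the answer is yes, exactly and for every population size. For identical communities denser than $q$, the answer is no once there are enough communities of at least five members. It is also no for four large communities when transmission is weak. One part of the description survives for all community sizes and densities: given all but two of the infected individuals, the remaining two are distributed as in such a model. This determines the form of an optimal two-stage design. For any prescribed group sizes, among groupings based on community membership, some optimal grouping has no cycle of overlapping groups and communities. With $K$ communities, at most $K-1$ of its groups are mixed.

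## 1 Introduction

Two-stage group testing screens a population by testing pooled samples and then retesting the members of each positive pool. Its cost depends on how infections fall across the pools. For instance, suppose 100 people, four of them infected, are divided into ten groups of ten. Screening takes 50 tests if the four are in different groups and 20 tests if they share one. Choosing the groups therefore requires a model of who is infected together.

Dorfman (1943) took infections to be independent with a common prevalence, and Hwang (1975) optimized the groups when independent risks differ. A common way to add correlation is to give each community a random prevalence and keep infections independent given these prevalences (Lin et al., 2020; Nikolopoulos et al., 2020). Bertolotti and Jadbabaie (2020) instead model transmission. In their model, a seed infects some of its neighbors in a network of identical communities, and they show that grouping by community uses no more tests in expectation than Dorfman testing. Their epidemic stops after one generation, so infections are still independent once the seed is known.

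In this work, we let the epidemic run to its end and ask whether the outcome is still Dorfman's model with random prevalences. A small example suggests it might be. Take three people, one of them the seed, and let each pair transmit with probability $1/2$. The seed remains the only case with probability $1/4$, each of the others is the only further case with probability $1/8$, and both are infected with probability $1/2$. The same probabilities arise with no transmission at all, if the two are infected independently at a prevalence that is $4/5$ with probability $25/32$ and zero otherwise.

We prove that such a description exists for every population size when the network has no community structure, and that community structure can destroy it. We then prove that it always holds for two infections at a time, provided all between-community edge probabilities are equal and no community is sparser than that. This last result tells us how to group a population whose communities differ in size and density and do not fit evenly into groups: the overlaps between groups and communities can be taken to form a forest.

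Several works study testing under related kinds of dependence. Ahn et al. (2021) give adaptive algorithms for a block model that are order-optimal in some regimes, and Nikpey et al. (2022) generate correlation through the components of a random subgraph. Wan et al. (2021) compare correlated and random pooling under dilution. The closest exact design result is that of Landolfi and Lall (2023), who optimize group sizes for an exchangeable population, where the question of whom to pool together does not arise. They also note that a finite exchangeable population need not be a mixture of independent ones. Our epidemic is the Reed–Frost case of the two-level mixing model of Ball et al. (1997), and we use their separation of local and global contacts. Other borrowed tools are credited where they appear.

## 2 Setup

This section defines the testing problem and the class of models we compare against. A population of size $N$ consists of $K$ communities of sizes $m_1,\dots,m_K$. The *profile* of a set of individuals is the vector $c=(c_1,\dots,c_K)$ counting its members in each community. We write $|c|=\sum_i c_i$, and $e_i$ is the $i$th unit vector.

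A *grouping* divides the population into $J$ groups of prescribed sizes $n_1,\dots,n_J$, using community membership only. Tests are error-free unless stated otherwise. If $\varphi_g$ is the probability that group $g$ contains no infection, the expected number of tests is
$$
\mathrm E[T]=J+\sum_{g=1}^J n_g(1-\varphi_g). \tag{1}
$$
A grouping is *optimal* if it minimizes equation 1. A group is *mixed* if it meets more than one community, and a community is *split* if it meets more than one group. The *overlap graph* is the bipartite graph joining each group to the communities it meets.

Following Bertolotti and Jadbabaie, we include one surely infected individual, the seed $z$, in Dorfman's model. In a *mixed Dorfman model*, a vector $V\in[0,1]^K$ is drawn from an arbitrary distribution, which may depend on $z$. Every other member of community $i$ is then infected independently with probability $V_i$.

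## 3 Model

The contact network is a stochastic block model. Edges are present independently, with probability $p_i$ inside community $i$ and probability $q$ between communities. The seed is chosen uniformly at random. Each infected individual gets one opportunity to infect each uninfected neighbor and succeeds with probability $\alpha$. The process continues until no new infection occurs, and $I$ denotes the set of everyone infected. All probabilities average over the network as well as the epidemic.

**Assumption 1.** *Assume $0<\alpha<1$ and $0<q\le p_i\le 1$ for every $i$.*

Define $\beta>0$ and $\gamma_i\ge0$ by $e^{-\beta}=1-\alpha q$ and $e^{-\beta-\gamma_i}=1-\alpha p_i$. For a nonzero vector $c$ of nonnegative integers, consider a random graph with $c_i$ nodes in community $i$ and edge probabilities $\alpha p_i$ and $\alpha q$. Let $R(c)$ be the probability that it is connected, and set
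$$
w(c)=R(c)\exp\Big(-\beta|c|(N-|c|)-\sum_i\gamma_ic_i(m_i-c_i)\Big). \tag{2}
$$
If $C$ has profile $c$ and contains $z$, then $\mathrm P(I=C\mid z)=w(c)$. Consequently, $\mathrm P(I=C)=|c|\,w(c)/N$. Appendix A.1 gives the derivation.

## 4 Results

We begin with networks that have no community structure.

**Theorem 1.** *Under assumption 1, suppose $p_i=q$ for every $i$. Then $I$ follows a mixed Dorfman model with $V_1=\dots=V_K$. In particular, $|I|-1$ has a mixed binomial distribution.*

The proof, in appendix A.2, is a short deduction from a theorem of Thorin (1977) on the lognormal distribution. Theorem 1 says that final test results cannot distinguish this epidemic from independent exposure to a suitably random common source, however many outbreaks are observed. Communities change the answer.

**Theorem 2.** *Under assumption 1, suppose every community has size $m$ and density $p>q$.*

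*(a) Fix $m\ge5$, $p$, $q$ and $\alpha$. For all sufficiently large $K$, $I$ does not follow a mixed Dorfman model. This remains true when both models are conditioned on exactly four infections besides the seed.*

*(b) Fix $K\ge4$, $p$ and $q$. There are $m_0$ and $\alpha_0>0$ such that $I$ does not follow a mixed Dorfman model whenever $m\ge m_0$ and $\alpha\le\alpha_0$.*

The proof is in appendix A.3. Results for random prevalences thus cannot simply be transferred to network outbreaks. Our main theorem identifies a property that does carry over. A matrix is *completely positive* if it is a finite sum of matrices $\xi\xi^{\top}$ with $\xi\ge0$.

**Theorem 3.** *Under assumption 1, for every vector $d$ of nonnegative integers, the matrix*
$$
\big(w(d+e_i+e_j)\big)_{i,j=1}^K
$$
*is completely positive. More precisely, it is a completely positive matrix plus a nonnegative diagonal matrix whose $i$th entry is positive when $p_i>q$.*

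The proof is in appendix A.4. To interpret the theorem, suppose we know that a set $D$ containing the seed is infected and that there are exactly two other cases. Write the matrix for the profile of $D$ as $\sum\xi\xi^\top$. Select one of these vectors with probability proportional to $\prod_i(1+\xi_i)^{m_i-d_i}$, and infect the individuals outside $D$ independently with prevalences $\xi_i/(1+\xi_i)$. Given that exactly two are infected, they have the same distribution as the two unknown cases. By theorem 2(a), two cannot be replaced by four.

Two cases at a time are all that the choice of groups requires.

**Theorem 4.** *Under assumption 1, for any community sizes and any prescribed group sizes, some optimal grouping has a forest as its overlap graph. If $p_i>q$ for every $i$, then every optimal grouping does.*

*Such a grouping has at most $K-1$ mixed groups and at most $J-1$ split communities. If all groups have size $n$, its group profiles are determined, up to order, by which sets of communities meet in its mixed groups. If $n$ also divides every $m_i$, it has no mixed groups.*

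The proof is in appendix A.5. There we also show that an optimal forest exists when we condition on the outbreak size, and when a pooled test is positive with a probability that is concave in the number of infected samples.

For a common group size, theorem 4 reduces the design problem to at most $2^{K(K-1)}$ candidates, regardless of $N$ and $n$. The candidates do not depend on $p_i$, $q$ or $\alpha$. With two communities there is only one: form as many groups as possible inside each community and pool the remainders. As a larger example, the university network of Bertolotti and Jadbabaie has 310 students in 11 communities. In any block model of these dimensions that satisfies assumption 1, some optimal grouping with $n=10$ draws at least 21 of its 31 groups from one community each.

The common value of $q$ matters. Appendix A.6 gives a block model in which every within-community probability exceeds every between-community probability and $n$ divides every community size, yet mixing two communities saves tests.

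In summary, a network outbreak is Dorfman's model with a random prevalence when there is no community structure. With communities it need not be, but it retains enough of that structure to constrain the optimal groups. We have not determined whether the full description holds for two or three communities, or whether theorem 3 extends to three unknown cases. Theorem 4 also does not say which of several candidate forests is best.

## A Appendix

### A.1 Derivation of the outbreak distribution

Transmission is attempted across a pair at most once, so we may decide its outcome in advance. Call a pair *open* if it is an edge and the attempt would succeed. Pairs are open independently, with probability $\alpha p_i$ or $\alpha q$, and $I$ is the component of the seed in the open graph. A set $C$ is a component exactly when it is connected and no open pair leaves it. These events are independent, which gives equation 2.

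**Cells.** The open graph can be generated as the union of two independent graphs. Every pair receives a *global* edge with probability $1-e^{-\beta}$, and every pair in community $i$ receives a *local* edge with probability $1-e^{-\gamma_i}$. The *cells* of a set $C$ are the components formed by local edges inside $C$.

For $b=(b_1,\dots,b_r)$, let $Q(b)$ be the probability that a graph on $r$ nodes is connected when nodes $h$ and $l$ are joined independently with probability $1-e^{-\beta b_hb_l}$. Given that its cells have sizes $b$, the set $C$ is connected with probability $Q(b)$.

**Mixed Dorfman models.** Fix the seed $z$ and let $m_i'$ count the other members of community $i$. On the event that all $V_i<1$, set $\xi_i=V_i/(1-V_i)$, and let $\mu$ be the distribution of $\xi$ weighted by $\prod_i(1-V_i)^{m_i'}$. Suppose $C$ contains $z$ and omits someone from every community, and let $k$ be the profile of $C\setminus\{z\}$. A mixed Dorfman model gives $C$ probability
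$$
\mathrm E\prod_iV_i^{k_i}(1-V_i)^{m_i'-k_i}=\int\xi^k\,d\mu,\qquad \xi^k=\prod_i\xi_i^{k_i}. \tag{3}
$$

### A.2 Proof of theorem 1

Thorin (1977) proved that every nondegenerate lognormal variable $X$ is a generalized gamma convolution. That is, for $s\ge0$,
$$
-\log\mathrm E[e^{-sX}]=\int_0^\infty(1-e^{-s\xi})\frac{\chi(\xi)}{\xi}\,d\xi \tag{4}
$$
with $\chi$ completely monotone. In particular, $\chi$ is smooth, nonnegative and nonincreasing. We combine this with a classical description of the lognormal cumulants (see Mallows and Riordan, 1968).

**Lemma 1.** *For $\gamma\ge0$ and $b\ge1$, let $Z(b)$ be the sum of $(e^\gamma-1)^{\#\text{edges}}$ over connected graphs on $b$ labeled nodes, and let $f(b)=bZ(b)$. There is a probability measure $\nu$ on $[0,\infty)$ with $Z(b)=\int\xi^{b-1}d\nu$ for all $b\ge1$. In addition, $f(b)f(b+2)\ge f(b+1)^2$.*

*Proof.* If $\gamma=0$, then $Z(1)=1$ and $Z(b)=0$ for $b\ge2$, so both claims hold with $\nu=\delta_0$. Otherwise, let $\log X$ be normal with mean $-\gamma/2$ and variance $\gamma$. Then $\mathrm E[X^b]=e^{\gamma\binom b2}$, which is the sum of $(e^\gamma-1)^{\#\text{edges}}$ over all graphs on $b$ nodes. Sorting the graphs by their components gives the formula for moments in terms of cumulants, so $Z(b)$ is the $b$th cumulant of $X$.

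Differentiating equation 4 $b$ times and letting $s\downarrow0$ gives $Z(b)=\int\xi^{b-1}\chi(\xi)\,d\xi$. As $Z(1)=1$, this proves the first claim and shows that $\chi$ vanishes at infinity. Tonelli's theorem then gives $f(b)=\int\xi^b(-\chi'(\xi))\,d\xi$, and the second claim follows from the Cauchy–Schwarz inequality. ∎

Now suppose all $p_i=q$, and take $Z$, $\nu$ and $X$ from lemma 1 with parameter $\beta$. For $|c|=b$ we have $R(c)=Z(b)e^{-\beta\binom b2}$, and equation 2 becomes
$$
w(c)=Z(b)\,e^{\beta\binom b2}e^{-\beta(N-1)b}=\mathrm E\big[Y(\xi Y)^{b-1}\big],
$$
where $Y=e^{-\beta(N-1)}X$ and $\xi\sim\nu$ is independent of $X$. Set $V=\xi Y/(1+\xi Y)$ and weight the distribution of $(\xi,Y)$ by $Y(1+\xi Y)^{N-1}$. Then $w(c)$ is the integral of $V^{b-1}(1-V)^{N-b}$ under the weighted measure. Summing over all sets containing the seed shows that this measure has total mass one. ∎

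### A.3 Proof of theorem 2

Write $\gamma>0$ for the common value of the $\gamma_i$, and let $\eta=e^{-\beta N-\gamma m}$. Equation 2 becomes
$$
w(c)=\eta^{|c|}R(c)\exp\Big(\beta|c|^2+\gamma\sum_ic_i^2\Big). \tag{5}
$$

**Many communities.** Suppose the conditioned models agree for infinitely many $K$. Place the seed in community $K$ and consider profiles $k$ with $|k|=4$ and $k_K=0$. Equation 3 applies because $m\ge5$. After multiplying $\mu$ by a constant, we have
$$
\int\xi^kd\mu=R(e_K+k)\exp\Big(\gamma\sum_ik_i(k_i-1)\Big).
$$
These moments are bounded independently of $K$. For $h=0,1,2$, let $R_h$ be the value of $R$ for five individuals, of whom $h$ disjoint pairs share a community and no other pair does. Let $A_1$ and $A_2$ be the averages of $\xi_i$ and $\xi_i^2$ over $i<K$. When products of these averages are expanded, terms with a repeated index contribute $O(1/K)$. Hence
$$
\int A_1^4\,d\mu\to R_0,\qquad \int A_1^2A_2\,d\mu\to e^{2\gamma}R_1,\qquad \int A_2^2\,d\mu\to e^{4\gamma}R_2 .
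$$
The Cauchy–Schwarz inequality gives $R_1^2\le R_0R_2$.

We show that the opposite strict inequality holds. Let $Q_0=Q(1,1,1,1,1)$, $Q_1=Q(2,1,1,1)$, $Q_2=Q(2,2,1)$ and $\epsilon=1-e^{-\gamma}$. Conditioning on the local edges gives $R_h=\sum_t\binom ht\epsilon^t(1-\epsilon)^{h-t}Q_t$, so
$$
R_1^2-R_0R_2=\epsilon^2(Q_1^2-Q_0Q_2).
$$
Set $x=e^{-\beta}$. By Möbius inversion, $Q$ is a sum over partitions of the cells. A partition into $t$ parts that separates $u$ pairs of individuals contributes $(-1)^{t-1}(t-1)!\,x^u$. This yields
$$
\begin{aligned}
Q_0&=1-5x^4-10x^6+20x^7+30x^8-60x^9+24x^{10},\\
Q_1&=1-3x^4-4x^6+6x^7+6x^8-6x^9,\\
Q_2&=1-x^4-2x^6+2x^8.
\end{aligned}
$$
Multiplying out,
$$
Q_1^2-Q_0Q_2=4x^6(1-x)^7(1+5x+10x^2+12x^3+9x^4+3x^5)>0.
$$
This contradiction proves part (a).

**Four communities.** If part (b) fails, mixed Dorfman models exist along a sequence with $m\to\infty$ and $\alpha\to0$. Place the seed in community 1 and consider only profiles supported on the first four communities. Let $B$ be the $4\times4$ matrix with diagonal entries $p$ and all other entries $q$. It is positive definite. Let $\tau(c)$ be the total weight of the spanning trees on a set of profile $c$, where a tree weighs the product of the entries of $B$ along its edges. Then $R(c)=\alpha^{|c|-1}\tau(c)+O(\alpha^{|c|})$.

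Divide $\xi$ by $\alpha\eta$ and $\mu$ by $\eta$. By equations 3 and 5, each fixed moment $\int\xi^kd\mu$ now converges to $\tau(e_1+k)$. Bounded moments give tightness and uniform integrability, so some measure on $[0,\infty)^4$ has exactly these moments. Let $L(s)$ be its Laplace transform.

Since $\tau(c)\le|c|^{|c|-2}$, the series
$$
F_i(s)=\sum_k\tau(e_i+k)\frac{(-s)^k}{k_1!\cdots k_4!}
$$
converge absolutely near zero, and $L=F_1$ there. Removing the root of a tree leaves a set of rooted trees, so $F_i=\exp(-\sum_jB_{ij}s_jF_j)$. For small positive $s$, the vector with entries $W_i=s_iF_i$ therefore solves
$$
\log W_i+(BW)_i=\log s_i .
$$
For every $s\in(0,\infty)^4$, this system has a unique positive solution $W(s)$. It is the minimizer of the strictly convex function $\frac12W^\top BW+\sum_iW_i(\log W_i-1-\log s_i)$, and it is analytic in $s$ by the implicit function theorem. As $L$ is also analytic, $W_1(s)=s_1L(s)$ on all of $(0,\infty)^4$.

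Put $s_i=e^{\lambda a_i}$ and $W=\lambda\omega$, and divide the convex function by $\lambda^2$. As $\lambda\to\infty$, it converges uniformly on compact subsets of $[0,\infty)^4$ to $\frac12\omega^\top B\omega-a^\top\omega$. By convexity, $W/\lambda$ converges to the minimizer $\omega(a)$ of this quadratic over $\omega\ge0$.

Let $\rho=q/(p+2q)$. At $a=(3\rho,1,1,1)$, the minimizer is $(0,1,1,1)/(p+2q)$. The minimizer is continuous in $a$, so its last three coordinates remain positive nearby. Eliminating them gives, near this point,
$$
\omega_1(a)=\frac{\max\big(a_1-\rho(a_2+a_3+a_4),\,0\big)}{p-3q\rho}.
$$

Take one forward difference of $L$ in each of $s_2$, $s_3$ and $s_4$. The result is nonpositive, since the integrand of the Laplace transform acquires three nonpositive factors. The same therefore holds for $\omega_1$ in $a_2$, $a_3$ and $a_4$. However, at $a=(3\rho+2\rho h,1,1,1)$ with small steps $h>0$, this difference equals $\rho h/(p-3q\rho)>0$. This contradiction proves part (b). ∎

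### A.4 Proof of theorem 3

We place the cells at random points of a circle and show that two added individuals interact only through a distance on a circle. Throughout, we use that completely positive matrices form a closed convex cone. This cone contains the nonnegative diagonal matrices and is preserved by $\Gamma\mapsto U\Gamma U^\top$ for any nonnegative matrix $U$. We write $\{x\}$ for the fractional part of $x$ and $\|x\|$ for its distance to the nearest integer.

**The circle formula.** The first lemma is a version of the excursion formulas for connected graphs (Spencer, 1997; Aldous, 1997). We derive it from the thresholds of Sellke (1983) and the rotation argument of the classical cycle lemma. Define $\Phi(b)=Q(b)/\prod_lb_l$.

**Lemma 2.** *Let $b=(b_1,\dots,b_r)$ have positive entries with sum $\sigma$. Let $t_1,\dots,t_r$ be independent and uniform on $[0,1)$, and set $H(\theta)=\sum_lb_l\{t_l-\theta\}$. Then*
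$$
\Phi(b)=\frac{(\beta\sigma)^{r-1}}{\sigma}\,\mathrm E\Big[\exp\big(-\beta\sigma\min_\theta H(\theta)\big)\Big].
$$

*Proof.* Fix a root $h$ with threshold $y_h=0$. Give each other node $l$ an independent exponential threshold $y_l$ of rate $\beta\sigma b_l$. Starting from the root, process reached nodes one at a time. Declare $l$ reached once the sum of $b_{l'}$ over processed nodes $l'$ is at least $\sigma y_l$. By memorylessness, processing $l'$ reaches each unreached $l$ independently with probability $1-e^{-\beta b_lb_{l'}}$. This is therefore an exploration of the component of $h$. Nodes are reached in order of their thresholds, so all are reached exactly when
$$
\sigma y_l\le\sum_{l':\,y_{l'}<y_l}b_{l'}\qquad\text{for every }l\ne h. \tag{6}
$$

Equation 6 forces $y_l<1$, so when integrating over this region we may substitute $y_l=\{t_l-t_h\}$. The density of the thresholds becomes $(\beta\sigma)^{r-1}e^{-\beta\sigma H(t_h)}\prod_{l\ne h}b_l$. Moreover,
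$$
H(t_l)-H(t_h)=\sum_{l':\,y_{l'}<y_l}b_{l'}-\sigma y_l .
$$
The function $H$ is left-continuous and decreases between the points $t_l$, so its minimum is attained at one of them. Equation 6 thus says that $t_h$ minimizes $H$, and
$$
b_h\Phi(b)=(\beta\sigma)^{r-1}\,\mathrm E\big[e^{-\beta\sigma\min H};\ t_h\text{ minimizes }H\big].
$$
Ties have probability zero, and summing over $h$ proves the lemma. ∎

**Adding two points.**

**Lemma 3.** *Let $H$ be a bounded function of period one. There are Borel functions $a$ and $u$, with $a$ bounded, such that for all $x,y\in[0,1)$,*
$$
\Delta(x,y):=\inf_\theta\big(H(\theta)+\{x-\theta\}+\{y-\theta\}\big)=a(x)+a(y)+\|u(x)-u(y)\|.
$$

*Proof.* Let $M(x)=\inf_{\theta\le x}(H(\theta)-2\theta)$. This function is finite and nonincreasing, and $M(x+1)=M(x)-2$. The quantity $\{x-\theta\}$ is the least value of $x'-\theta$ over $x'\in x+\mathbb Z$ with $x'\ge\theta$. Therefore
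$$
\Delta(x,y)=\inf_{x'\in x+\mathbb Z,\ y'\in y+\mathbb Z}\big(x'+y'+M(\min(x',y'))\big).
$$
The expression is unchanged when both points are shifted by the same integer, and it increases when the larger point is raised. For $x\le y$, it suffices to compare $(x,y)$ and $(x+1,y)$, which gives
$$
\Delta(x,y)=x+y+\min\big(M(x),\,1+M(y)\big).
$$
Let $\delta=(M(x)-M(y))/2$, which lies in $[0,1]$. The minimum equals $(M(x)+M(y))/2+\min(\delta,1-\delta)$, and $\min(\delta,1-\delta)=\|\delta\|$. Take $u=M/2$ and $a(x)=x+M(x)/2$. ∎

Given cell sizes $b=(b_1,\dots,b_r)$, define $b\oplus l$ for $l\in\{0,1,\dots,r\}$ as follows. For $l\ge1$, increase $b_l$ by one. For $l=0$, append a new cell of size one. In particular, $b\oplus0\oplus0$ has two new cells.

**Lemma 4.** *The matrix $\Gamma_{hl}=\Phi(b\oplus h\oplus l)$, with $0\le h,l\le r$, is completely positive.*

*Proof.* If $r=0$, the matrix is a single nonnegative number. Otherwise, let $\sigma=2+\sum_lb_l$ and $\Lambda=\beta\sigma$. Form $H$ from $b$ and $t_1,\dots,t_r$ as in lemma 2, and form $\Delta$ as in lemma 3. Let $\zeta_l$ be the unit mass at $t_l$ for $l\ge1$, and let $\zeta_0$ be $\Lambda$ times Lebesgue measure on $[0,1)$. Every vector $b\oplus h\oplus l$ has sum $\sigma$, so lemma 2 gives
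$$
\Gamma_{hl}=\frac{\Lambda^{r-1}}{\sigma}\,\mathrm E\iint e^{-\Lambda\Delta(x,y)}\,\zeta_h(dx)\,\zeta_l(dy). \tag{7}
$$

Fix $t_1,\dots,t_r$. Take a Poisson process of rate $\Lambda$ on $[0,1/2)$. Each of its points $\theta$ divides the circle $\mathbb R/\mathbb Z$ into $[\theta,\theta+1/2)$ and its complement. Let $\mathcal P$ be the common refinement of these divisions. The values of $\theta$ that separate two points $u$ and $u'$ have measure $\|u-u'\|$. The two points therefore lie in the same class of $\mathcal P$ with probability $e^{-\Lambda\|u-u'\|}$.

By lemma 3, the double integral in equation 7 equals the average over $\mathcal P$ of
$$
\sum_{A\in\mathcal P}v_A(h)v_A(l),\qquad v_A(l)=\int e^{-\Lambda a(x)}\,\mathbf 1[u(x)\bmod 1\in A]\,\zeta_l(dx)\ge0 .
$$
Thus $\Gamma$ is an average of completely positive matrices. ∎

**Summing over cells.** Let $Z_i$ and $f_i$ be the sequences of lemma 1 with parameter $\gamma_i$. Call a partition *admissible* if each part lies in one community. Suppose an admissible partition $\pi$ of a set of profile $c$ has parts of sizes $b_l$ in communities $i_l$. It is the partition into cells with probability $e^{-\sum_i\gamma_i\binom{c_i}2}\prod_lZ_{i_l}(b_l)$. Hence
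$$
R(c)=e^{-\sum_i\gamma_i\binom{c_i}2}S(c),\qquad S(c)=\sum_\pi f_\pi\Phi(b),\qquad f_\pi=\prod_lf_{i_l}(b_l). \tag{8}
$$

Take a set $D$ of profile $d$ and add two individuals, from communities $i$ and $j$. Each admissible partition of the larger set restricts to an admissible partition $\pi$ of $D$. If $f_\pi=0$, then $\pi$ has a part of size at least two in a community with no local edges. All its extensions also have weight zero, so we discard it.

For the remaining $\pi$, define a nonnegative matrix $U$ by $U_{i0}=1$ and, for $l\ge1$,
$$
U_{il}=\begin{cases}f_i(b_l+1)/f_i(b_l)&\text{if }i_l=i,\\0&\text{otherwise.}\end{cases}
$$
The entry $U_{il}$ is the factor by which $f_\pi$ changes when a member of community $i$ joins part $l$, or forms a new part if $l=0$. If $i\ne j$, the two added individuals lie in different parts, and the extensions of $\pi$ contribute $f_\pi(U\Gamma U^\top)_{ij}$ to $S(d+e_i+e_j)$.

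If $i=j$, they may also form a new part together or join the same old part. Writing $(b,2)$ for $b$ with a cell of size two appended, the contribution is $f_\pi(U\Gamma U^\top)_{ii}$ plus
$$
f_\pi\bigg[f_i(2)\,\Phi(b,2)+\sum_{l:\,i_l=i}\bigg(\frac{f_i(b_l+2)}{f_i(b_l)}-\frac{f_i(b_l+1)^2}{f_i(b_l)^2}\bigg)\Gamma_{ll}\bigg].
$$
This correction is nonnegative by lemma 1, and $U\Gamma U^\top$ is completely positive by lemma 4. Summing over $\pi$ shows that the matrix $(S(d+e_i+e_j))$ is completely positive.

**Final step.** Equations 2 and 8 give
$$
w(c)=S(c)\,e^{-\beta|c|(N-|c|)}\exp\sum_i\gamma_i\Big(\binom{c_i}2-c_i(m_i-1)\Big).
$$
With $\lambda_i=e^{\gamma_i(d_i-m_i+1)}$ and a constant $\kappa>0$ that does not depend on $i$ or $j$, it follows that
$$
w(d+e_i+e_j)=\kappa\lambda_i\lambda_j\,S(d+e_i+e_j)\big(1+(e^{\gamma_i}-1)\mathbf 1[i=j]\big).
$$
This is a completely positive matrix plus a nonnegative diagonal matrix. Since $q>0$, we have $S>0$, so the $i$th entry of the diagonal matrix is positive when $\gamma_i>0$. ∎

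### A.5 Proof of theorem 4

By symmetry, the probability that a set contains no infection depends only on its profile $k$. We denote it by $\varphi(k)$.

**Exchanges.** Suppose $i\ne j$ and both $k\pm(e_i-e_j)$ are profiles of subsets of the population. We claim
$$
\varphi(k+e_i-e_j)+\varphi(k-e_i+e_j)-2\varphi(k)\ge0, \tag{9}
$$
with strict inequality if $p_i>q$. We use two pairs of interchangeable individuals, a device also used by van Hintum and Lammers (2019) for percolation.

Choose a set $A$ of profile $k-e_i-e_j$. Outside $A$, choose distinct $x,x'$ in community $i$ and distinct $y,y'$ in community $j$. Let $X_x$ indicate that $x$ is not infected, and similarly for the others. Expanding the product shows that the left side of equation 9 equals
$$
\mathrm E\big[\mathbf 1[I\cap A=\emptyset]\,(X_x-X_y)(X_{x'}-X_{y'})\big]. \tag{10}
$$
The product vanishes unless $I$ contains exactly one of $x,y$ and exactly one of $x',y'$. Let $D$ be the rest of $I$, with profile $d$. Equation 10 becomes
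$$
\sum_D\frac{|d|+2}{N}\big[w(d+2e_i)+w(d+2e_j)-2w(d+e_i+e_j)\big],
$$
where $D$ ranges over the sets avoiding $A\cup\{x,x',y,y'\}$, including the empty set. Each bracket is the quadratic form of the matrix in theorem 3 at $e_i-e_j$. It is nonnegative, and it is positive if $p_i>q$. This proves the claim.

**Removing cycles.** Suppose the overlap graph has a cycle through groups $g_1,\dots,g_r$ and communities $i_1,\dots,i_r$, where $g_l$ meets $i_l$ and $i_{l+1}$ with indices taken modulo $r$. For an integer $t$, add $t(e_{i_l}-e_{i_{l+1}})$ to the profile of $g_l$ for every $l$. Group sizes and community totals do not change. The profiles remain nonnegative, and so define a grouping, on an interval $t_-\le t\le t_+$ with $t_-<0<t_+$.

By equations 1 and 9, $\mathrm E[T]$ is concave in $t$ on this interval. One endpoint is therefore at least as good as $t=0$. At that endpoint the overlap graph has lost an edge and gained none. Repeating this step turns any optimal grouping into an optimal forest. If all $p_i>q$, the concavity is strict, and a grouping with a cycle cannot be optimal.

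**Counting.** A forest on $J+K$ nodes has at most $J+K-1$ edges. Every group and every community has at least one edge, so at most $K-1$ groups and at most $J-1$ communities have more.

Now let all groups have size $n$, and label each edge with the size of the corresponding overlap. Delete the groups that are not mixed. Modulo $n$, the remaining labels sum to zero at each mixed group and to $m_i$ at community $i$. Removing leaves one at a time determines every label modulo $n$. The labels lie in $\{1,\dots,n-1\}$, so they are determined exactly, and so is the number of unmixed groups in each community. If $n$ divides every $m_i$, each label would be zero modulo $n$, so there can be no mixed group. ∎

**Final statements.** Conditioning on $|I|$ only restricts the sum over $D$ to sets of one size and rescales it. If a group with $t$ infected samples tests positive with probability $\psi(t)$, let $\varphi$ be the probability of a negative test. The indicator in equation 10 is then replaced by $2\psi(t+1)-\psi(t)-\psi(t+2)$ with $t=|I\cap A|$, and $D$ ranges over all sets avoiding $x,x',y,y'$. This weight depends only on $D$ and is nonnegative for concave $\psi$. In both settings the weak inequality in equation 9 holds, so an optimal forest exists.

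### A.6 Derivation of the example with unequal between-community probabilities

Take $\alpha=1/2$, $n=2$, and four communities $A$, $B$, $C$, $D$ of sizes $2\ell^2$, $2\ell$, $2$, $2$. Pairs are open with probability $1/2$ inside $A$ and $B$, and with probability $\ell^{-1/2}$ inside $C$ and $D$. Choose the between-community probabilities so that:

- each member of $C$ has an open pair into $A$ with probability $1/10$;
- each member of $C$ has an open pair into $B$ with probability $1/3$;
- each member of $D$ has an open pair into $B$ with probability $2/3$.

No other communities are linked. The between-community probabilities are $O(1/\ell)$, so for large $\ell$ they are smaller than every within-community probability.

As $\ell\to\infty$, with probability tending to one, $A$ and $B$ are each connected, the seed lies in $A$, and the pairs inside $C$ and $D$ are closed. If $C$ and $D$ are each used as a group, the expected number of positive groups among the two tends to
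$$
\frac{19}{100}+\Big(1-\Big(\frac{29}{30}\Big)^2\Big)\frac89=\frac{2011}{8100}.
$$

Suppose instead that each member of $C$ is pooled with a member of $D$. Such a group is positive if its member of $C$ is joined to $A$. Otherwise, it is positive exactly when the other member of $C$ is joined to both $A$ and $B$, and the group itself is joined to $B$. The expected number of positive groups among the two tends to
$$
2\Big(\frac1{10}+\frac9{10}\cdot\frac1{30}\cdot\frac79\Big)=\frac{1998}{8100}.
$$
The groups inside $A$ and $B$ are the same in both designs. For large $\ell$, mixing $C$ and $D$ therefore uses strictly fewer tests in expectation than grouping by community.
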